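\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\lz}{\bar{\lambda}_{n,0}}
\newcommand{\ts}{\theta_n^*}

\title{A Short Proof of the Oracle Inequalities\\
for the Lasso in Cox Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequalities of Kong and Nan for the
lasso in high-dimensional Cox regression. After rescaling, the relative risk
is a power series with nonnegative coefficients in finitely many functions
with values in $[0,1]$. One exponential moment bound, summed over the
monomials, then controls the risk set averages for all parameter values
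simultaneously, and one use of convexity finishes the proof. The assumptions
and the tuning parameter are unchanged, while the estimation error and the
exceptional probability become smaller. The only external probability bounds
are the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities.

\medskip
\noindent\emph{AMS subject classification:} 62N02.

\noindent\emph{Keywords:} Cox regression, lasso, oracle inequality, partial
likelihood, power series.
\end{abstract}

\section{Introduction}

Oracle inequalities compare the lasso of \citet{tib}, at a fixed sample size,
with the best sparse approximation to the target. They were obtained for
Lipschitz losses by \citet{vdg08}, and \citet{kn} carried her result over to
the model of \citet{cox}. Under other conditions, \citet{huang} bounded the
error of the Cox lasso using the martingale structure of the score at the
true parameter, and \citet{xiao} treated group penalties in misspecified Cox
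models. Our aim is a simpler proof of the main result of \citet{kn}, which is
Theorem 3.1 in the arXiv version of their article.

We keep their notation. The data are $n$ independent copies
$(Y_i,\Delta_i,X_i)$ of $(Y,\Delta,X)$, where $X$ is the covariate,
$Y=T\wedge C$ is the smaller of a survival time and a censoring time, and
$\Delta=1(T\le C)$. Write $P$ for the law of one observation and $P_n$ for
the empirical measure. Given functions $\psi_1,\dots,\psi_m$ of the covariate
and a convex set $\Theta\subset\mathbf{R}^m$, put
\[
f_\theta=\sum_{k=1}^m\theta_k\psi_k,\qquad
\sigma_k=(P\psi_k^2)^{1/2},\qquad
I(\theta)=\sum_{k=1}^m\sigma_k|\theta_k|.
\]
Let $R_t=1(Y\ge t)$, $\mu(t;f)=P(R_te^f)$ and $\mu_n(t;f)=P_n(R_te^f)$. The
negative log partial likelihood and the lasso estimator are
\[
l_n(\theta)=\frac1n\sum_{i=1}^n
\Delta_i\{\log\mu_n(Y_i;f_\theta)-f_\theta(X_i)\},\qquad
\hat\theta_n=\arg\min_{\theta\in\Theta}\{l_n(\theta)+\lambda_nI(\theta)\}.
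\]
The function $l_n$ is convex, being a sum of linear and log-sum-exp terms.
Its population version is $l(\theta)=P\gamma_{f_\theta}$, where
$\gamma_f=\Delta\{\log\mu(Y;f)-f(X)\}$. As in \citet{kn}, the target $\bar f$
is the unique minimizer of $P\gamma_f$ over a class containing
$\{f_\theta:\theta\in\Theta\}$, and $\cE(f)=P\gamma_f-P\gamma_{\bar f}\ge0$
is the excess risk.

\citet{kn} compare $l_n$ with $l$ through an intermediate sum of independent
terms, by means of symmetrization, Bousquet's inequality and bracketing
entropy. They then shrink a neighborhood of the oracle repeatedly and divide
it into shells. Their deviation bounds are proved for nonrandom $\theta$ but
are applied at points that depend on the data, which calls for a uniform
bound. We show directly that, on a single event, $l_n-l$ is Lipschitz on all
of $\Theta$ with their constant $\lz$. This supplies the uniformity, and none
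of the tools or steps just listed is needed.

Power series were used to obtain random Lipschitz bounds of this kind by
\citet{chi09a,chi09b}, for least squares with an analytic link; see
\citet{chi10} for other losses with independent summands. What we add is an
expansion in which every term is nonnegative. Deviation bounds that are
proportional to the mean can then be summed, and the mean cancels against the
denominator of the risk set average. Weighted sums of exponential moments are
familiar from PAC-Bayesian theory \citep{catoni}. The deterministic part of
the proof is not new. Lemma \ref{lem:margin} is essentially Lemma A.4 of
\citet{vdg08}, and the last step is her convexity argument in the one-step
form of \citet[Chapter 6]{bvdg} and \citet[Theorem 2.2]{vdg12}. Both are
proved here in full.

Section 2 lists the assumptions. Section 3 proves the theorem and ends with
a short extension to estimated weights.

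\section{Assumptions}

The five assumptions are those of \citet{kn}. The $L_2(P)$ norm is denoted by
$\|\cdot\|$.

\medskip
\noindent{\sc Assumption A.}
The constant $K_m=\max_k\|\psi_k\|_\infty/\sigma_k$ is finite.

\smallskip
\noindent{\sc Assumption B.}
For some $\eta>0$ and some strictly convex increasing function $G$, the bound
$\cE(f_\theta)\ge G(\|f_\theta-\bar f\|)$ holds whenever $\theta\in\Theta$
and $\|f_\theta-\bar f\|_\infty\le\eta$.

\smallskip
\noindent{\sc Assumption C.}
Each $\mathcal K\subset\{1,\dots,m\}$ has a constant $D(\mathcal K)$ for
which
\[
\sum_{k\in\mathcal K}\sigma_k|\theta_k-\tilde\theta_k|
\le\sqrt{D(\mathcal K)}\,\|f_\theta-f_{\tilde\theta}\|,
\qquad\theta,\tilde\theta\in\Theta.
\]

\noindent{\sc Assumption D.}
The constant $L_m=\sup_{\theta\in\Theta}\sum_k|\theta_k|$ is finite.

\smallskip
\noindent{\sc Assumption E.}
Follow-up ends at a finite time $\tau>0$, so that $Y\le\tau$, and
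$\pi=P(Y\ge\tau)$ is positive.

\medskip
Let $H$ be the convex conjugate of $G$, so that $uv\le G(u)+H(v)$ for
$u,v\ge0$. Set
\[
U_m=\exp\big(K_mL_m\max_k\sigma_k\big),\qquad \Gamma=U_m^2/\pi\ge1.
\]

We use two classical inequalities, valid for every $z>0$. If $g$ takes values
in an interval of length $\ell$, then each of the events $(P_n-P)g>z$ and
$(P_n-P)g<-z$ has probability at most $\exp(-2nz^2/\ell^2)$ \citep{hoeff}.
The empirical distribution function of $n$ independent copies of any real
random variable is uniformly within $z$ of the true one, except with
probability at most $2\exp(-2nz^2)$. This is the
Dvoretzky--Kiefer--Wolfowitz inequality with the constant of \citet{massart}.

\section{Main results}

\subsection{Non-random weights in the penalty}

Let $\phi_k=\psi_k/(K_m\sigma_k)$, so that $|\phi_k|\le1$. The $2m$ functions
\[
u_k=(1+\phi_k)/2,\qquad u_{m+k}=(1-\phi_k)/2,\qquad k=1,\dots,m,
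\]
take values in $[0,1]$. For $\theta\in\Theta$, put
$c_k=2K_m\sigma_k\max(\theta_k,0)$ and
$c_{m+k}=2K_m\sigma_k\max(-\theta_k,0)$. Then
\begin{equation}\label{eq:w}
w_\theta:=e^{f_\theta+K_mI(\theta)}=\exp\Big(\sum_{i=1}^{2m}c_iu_i\Big),
\qquad
\beta:=\sum_{i=1}^{2m}c_i=2K_mI(\theta)\le2\log U_m,
\end{equation}
and in particular $1\le w_\theta\le U_m^2$. The derivatives of $l_n$ and $l$
involve the risk set averages
\[
\hat F_{\theta,k}(t)=\frac{P_n(R_tw_\theta\phi_k)}{P_n(R_tw_\theta)},\qquad
F_{\theta,k}(t)=\frac{P(R_tw_\theta\phi_k)}{P(R_tw_\theta)},
\qquad 0\le t\le\tau,
\]
where $0/0=0$. Both lie in $[-1,1]$, and neither changes if $w_\theta$ is
replaced by $e^{f_\theta}$. We drop the subscripts of $w$, $\hat F$ and $F$
in proofs. When $P$ or $P_n$ is applied to an expression containing $\hat F$,
the function $\hat F$ is held fixed.

\begin{lem}\label{lem:risk}
Let Assumptions A, D and E hold, and let $x>0$. With probability at least
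$1-7e^{-x}$, simultaneously for all $\theta\in\Theta$ and all $k$,
\[
P\big|\hat F_{\theta,k}(Y)-F_{\theta,k}(Y)\big|\le\rho
:=\sqrt{\frac{12\Gamma\{(1+\log\Gamma)\log(2m)+x\}}{n}}.
\]
\end{lem}

\begin{proof}
Put $\alpha=\rho/3$. The left side is at most 2, so we may assume
$\alpha\le1$. Define
\[
\xi(g)=|(P_n-P)g|-\tfrac34\alpha Pg.
\]
Since $e^z\le1+z+\frac34z^2$ for $|z|\le1$, every $g$ with values in $[0,1]$
satisfies $Pe^{\pm\alpha g}\le\exp(\pm\alpha Pg+\frac34\alpha^2Pg)$. By
independence, $Ee^{n\alpha\xi(g)}\le2$.

For a multi-index $j\in\{0,1,\dots\}^{2m}$, write $u^j=\prod_iu_i^{j_i}$ and
$|j|=\sum_ij_i$. Consider
\[
Z(t)=1+\sum_{j\ne0}(2m)^{-|j|}\exp\{n\alpha\,\xi(R_tu^j)\},
\]
which involves neither $\theta$ nor $k$. As
$\sum_{j\ne0}(2m)^{-|j|}=\{1-1/(2m)\}^{-2m}-1\le3$, we have $EZ(t)\le7$ for
each $t$. Let $Q$ be the law of $Y$. By the Jensen and Markov inequalities,
with probability at least $1-7e^{-x}$,
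\begin{equation}\label{eq:Z}
\int\log Z\,dQ\le\log\int Z\,dQ\le x.
\end{equation}

The rest of the argument is deterministic. The definition of $Z$ gives
\[
n\alpha\,\xi(R_tu^j)\le|j|\log(2m)+\log Z(t),\qquad j\ne0.
\]
By \eqref{eq:w}, $wu_i$ is a uniformly convergent series in the monomials
$u^j$. Its coefficients are nonnegative, and those of degree $q+1$ add up to
$\beta^q/q!$. Since $\xi$ is subadditive and positively homogeneous,
\begin{equation}\label{eq:sum}
\begin{split}
n\alpha\,\xi(R_twu_i)
&\le\sum_{q\ge0}\frac{\beta^q}{q!}\{(q+1)\log(2m)+\log Z(t)\}\\
&=e^\beta\{(1+\beta)\log(2m)+\log Z(t)\}.
\end{split}
\end{equation}
Next, $P_n[R_tw\{\phi_k-\hat F(t)\}]=0$, and therefore
\[
\hat F(t)-F(t)=\frac{(P_n-P)[R_tw\{\phi_k-\hat F(t)\}]}{P(R_tw)}.
\]
Here $\phi_k-\hat F(t)=\{1-\hat F(t)\}u_k-\{1+\hat F(t)\}u_{m+k}$, where the
two factors in braces are nonnegative and add up to 2. Hence
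\[
|\hat F(t)-F(t)|
\le2\max_i\frac{|(P_n-P)(R_twu_i)|}{P(R_tw)}
\le\frac{3\alpha}2
+\frac{2\Gamma}{n\alpha}\{(1+\log\Gamma)\log(2m)+\log Z(t)\}.
\]
The last step uses \eqref{eq:sum} together with $P(R_twu_i)\le P(R_tw)$,
$P(R_tw)\ge\pi$, $e^\beta\le U_m^2\le\Gamma$ and $Z\ge1$. On the event
\eqref{eq:Z}, the $Q$-integral of the right side is at most
$3\alpha/2+\rho^2/(6\alpha)=\rho$.
\end{proof}

Fix $r_1>0$. The noise level in \citet{kn} is $\lz=\lz^A+\lz^B$, where
\begin{gather*}
\lz^A=\bar a_n\Big(1+2r_1\sqrt{2(K_m^2+\bar a_nK_m)}
+\tfrac43r_1^2\bar a_nK_m\Big),\qquad
\lz^B=\frac{2K_mU_m^2}{\pi}
\Big(2\bar a_nr_1+\sqrt{\frac{\log(2m)}n}\Big),\\
\bar a_n=4\sqrt{\frac{2K_m^2\log(2m)}n}+\frac{4K_m\log(2m)}n.
\end{gather*}
With $r=\bar a_nr_1$ and $s=\sqrt{\log(2m)/n}$, all we need from these
formulas is
\begin{equation}\label{eq:budget}
\lz/K_m\ge(2\Gamma+4\sqrt2)s+(4\Gamma+2\sqrt2)r.
\end{equation}

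\begin{lem}\label{lem:lip}
Let Assumptions A, D and E hold. With probability at least
$1-3e^{-nr^2}-e^{-n\pi^2/2}$,
\[
\big|(l_n-l)(\theta)-(l_n-l)(\tilde\theta)\big|\le\lz I(\theta-\tilde\theta)
\qquad\text{for all }\theta,\tilde\theta\in\Theta.
\]
\end{lem}

\begin{proof}
The claim is empty if $nr^2<\log2$. We may thus assume $nr^2\ge\log2$, which
gives $nrs\ge\log2$. Consider the inequalities
\[
P_nR_\tau\ge\frac\pi2,\qquad
\max_k|(P_n-P)(\Delta\phi_k)|\le\sqrt2(s+r),\qquad
\sup_{t\le\tau}|(P_n-P)\{\Delta1(Y\le t)\}|\le\frac r{\sqrt2}.
\]
By Hoeffding's inequality, the first fails with probability at most
$e^{-n\pi^2/2}$, and the second with probability at most
$2me^{-n(s+r)^2}\le e^{-nr^2}/4$. The third fails with probability at most
$2e^{-nr^2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality for the variable
$\Delta Y+(1-\Delta)(\tau+1)$. The conclusion of Lemma \ref{lem:risk} with
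$x=nr^2+\log10$ fails with probability at most $0.7e^{-nr^2}$. So all four
hold with the stated probability, and we work on that event.

As $\Theta$ is convex, it suffices to bound the following by $\lz/K_m$ in
absolute value, for each $\theta\in\Theta$ and each $k$:
\begin{equation}\label{eq:score}
\frac1{K_m\sigma_k}\frac{\partial(l_n-l)}{\partial\theta_k}
=-(P_n-P)(\Delta\phi_k)+(P_n-P)\{\Delta\hat F(Y)\}
+P[\Delta\{\hat F(Y)-F(Y)\}].
\end{equation}
The first term is bounded by $\sqrt2(s+r)$.

For the second term, write the step function $\hat F$ as
\[
\hat F(y)=\hat F(\tau)1(y\le\tau)+\sum_t\{\hat F(t)-\hat F(t+)\}1(y\le t),
\qquad0\le y\le\tau,
\]
where $t$ runs over the distinct observed times below $\tau$. Let
$S(t)=P_n(R_tw)$. The average $\hat F(t)$ is a convex combination of
$\hat F(t+)$, with weight $S(t+)/S(t)$, and a number in $[-1,1]$. Thus
\[
|\hat F(t)-\hat F(t+)|\le2\Big\{1-\frac{S(t+)}{S(t)}\Big\}
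\le2\log\frac{S(t)}{S(t+)}.
\]
These bounds telescope to $2\log\{S(0)/S(\tau)\}\le2\log(2\Gamma)$. Using
$\log\Gamma\le\Gamma-1$, we see that the second term is bounded by
$\{1+2\log(2\Gamma)\}r/\sqrt2\le1.7\,\Gamma r$.

The third term is bounded by $\rho$. Since $12\log10\le40\log2\le40nrs$,
\[
\rho^2\le12\Gamma(1+\log\Gamma)s^2+40\Gamma rs+12\Gamma r^2
\le\{(2\Gamma+4)s+(2\Gamma+1.5)r\}^2.
\]
The last inequality holds coefficient by coefficient, because
$3\log\Gamma\le\Gamma+1$, $8\Gamma^2-18\Gamma+12>0$ and
$(2\Gamma-1.5)^2\ge0$. The three bounds add up to
\[
(2\Gamma+4+\sqrt2)s+(3.7\,\Gamma+1.5+\sqrt2)r,
\]
which is below the right side of \eqref{eq:budget} for $\Gamma\ge1$.
\end{proof}

We turn to the oracle, defined exactly as in \citet{kn}. Fix $b>0$, $d>1$ and
$0<\delta<1$, write $D_\theta=D(\{k:\theta_k\ne0\})$, and set
\begin{gather*}
\lambda_n=(1+b)\lz,\qquad
\cV_\theta=2\delta H\Big(\frac{2\lambda_n\sqrt{D_\theta}}\delta\Big),\qquad
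\ts=\arg\min_{\theta\in\Theta}\{\cE(f_\theta)+\cV_\theta\},\\
\epsilon_n^*=(1+\delta)\cE(f_{\ts})+\cV_{\ts},\qquad
\zeta_n^*=\frac{\epsilon_n^*}{\lz},\qquad
d_b=d\Big(\frac{b+d}{(d-1)b}\vee1\Big).
\end{gather*}
With $I_1(\theta)=\sum_{k:\theta^*_{n,k}\ne0}\sigma_k|\theta_k|$, let
\[
\theta(\epsilon_n^*)
=\arg\min_{\theta\in\Theta,\ I(\theta-\ts)\le d_b\zeta_n^*/b}
\{\delta\cE(f_\theta)-2\lambda_nI_1(\theta-\ts)\}.
\]
Their two remaining conditions place these points within reach of
Assumption B.

\medskip
\noindent{\sc Condition} I$(b,\delta)$.\quad
$\|f_{\ts}-\bar f\|_\infty\le\eta$.

\smallskip
\noindent{\sc Condition} II$(b,\delta,d)$.\quad
$\|f_{\theta(\epsilon_n^*)}-\bar f\|_\infty\le\eta$.

\medskip
Put $M=d_b\zeta_n^*/b$, except that $M=\eta/K_m$ in the degenerate case
$\epsilon_n^*=0$.

\begin{lem}\label{lem:margin}
Let Assumptions A--E and Conditions I and II hold. Then $M>\zeta_n^*/b\ge0$,
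and every $\theta\in\Theta$ with $I(\theta-\ts)\le M$ satisfies
\begin{equation}\label{eq:margin}
2\lambda_nI_1(\theta-\ts)\le\delta\cE(f_\theta)+\epsilon_n^*-\cE(f_{\ts}).
\end{equation}
\end{lem}

\begin{proof}
Let $v=2\lambda_n\sqrt{D_{\ts}}/\delta$. If $\theta\in\Theta$ and
$\|f_\theta-\bar f\|_\infty\le\eta$, then Assumptions C and B and Condition I
give
\[
2\lambda_nI_1(\theta-\ts)
\le\delta v\|f_\theta-\bar f\|+\delta v\|f_{\ts}-\bar f\|
\le\delta\cE(f_\theta)+\delta\cE(f_{\ts})+2\delta H(v),
\]
which is \eqref{eq:margin}. The choice $\theta=\ts$ shows that
$\epsilon_n^*\ge(1-\delta)\cE(f_{\ts})\ge0$. As $d_b>1$, it follows that
$M>\zeta_n^*/b\ge0$.

Suppose $\epsilon_n^*>0$. By Condition II, \eqref{eq:margin} holds at
$\theta(\epsilon_n^*)$, and the minimizing property of this point extends it
to all $\theta\in\Theta$ with $I(\theta-\ts)\le M$. If $\epsilon_n^*=0$, then
$\cE(f_{\ts})=0$, so $f_{\ts}=\bar f$ by uniqueness. In that case every such
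$\theta$ has $\|f_\theta-\bar f\|_\infty\le K_mM=\eta$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions A--E and Conditions I$(b,\delta)$ and II$(b,\delta,d)$ hold.
With probability at least
\[
1-3\exp(-n\bar a_n^2r_1^2)-\exp(-n\pi^2/2),
\]
the lasso estimator satisfies
\begin{equation}\label{eq:main}
(1-\delta)\cE(f_{\hat\theta_n})+b\lz I(\hat\theta_n-\ts)\le\epsilon_n^*.
\end{equation}
In particular, $\cE(f_{\hat\theta_n})\le\epsilon_n^*/(1-\delta)$ and
$I(\hat\theta_n-\ts)\le\zeta_n^*/b$.
\end{thm}

\begin{proof}
Work on the event of Lemma \ref{lem:lip}. Let $\theta$ be the point of the
segment from $\ts$ to $\hat\theta_n$ at which
$I(\theta-\ts)=\min\{M,I(\hat\theta_n-\ts)\}$. By convexity,
$l_n(\theta)+\lambda_nI(\theta)\le l_n(\ts)+\lambda_nI(\ts)$. The triangle
inequality on the support of $\ts$ gives
\begin{equation}\label{eq:pen}
I(\ts)-I(\theta)\le2I_1(\theta-\ts)-I(\theta-\ts).
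\end{equation}
Consequently,
\begin{align*}
\cE(f_\theta)-\cE(f_{\ts})=l(\theta)-l(\ts)
&\le\lambda_n\{I(\ts)-I(\theta)\}+\lz I(\theta-\ts)\\
&\le2\lambda_nI_1(\theta-\ts)-b\lz I(\theta-\ts).
\end{align*}
By Lemma \ref{lem:margin}, \eqref{eq:main} therefore holds with $\theta$ in
place of $\hat\theta_n$. This forces $I(\theta-\ts)\le\zeta_n^*/b<M$, so
$\theta=\hat\theta_n$.
\end{proof}

Theorem 3.1 of \citet{kn} follows at once. It takes integers $N_1\ge1$ and
$N_2\ge0$, puts $\delta_i=(1+b)^{-N_i}$ and
\[
d(\delta_1,\delta_2)
=1+\frac{1+(d^2-1)\delta_1}{(d-1)(1-\delta_1)}\,\delta_2,
\]
and asserts that $\cE(f_{\hat\theta_n})\le\epsilon_n^*/(1-\delta)$ and
$I(\hat\theta_n-\ts)\le d(\delta_1,\delta_2)\zeta_n^*/b$, except with
probability at most
\[
\log_{1+b}\bigg[\frac{(1+b)^2}{\delta_1\delta_2}
\Big\{d(\delta_1,\delta_2)\frac{1-\delta^2}{\delta b}\vee1\Big\}\bigg]
\cdot\Big\{\Big(1+\frac3{10}W^2\Big)e^{-n\bar a_n^2r_1^2}
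+2e^{-n\pi^2/2}\Big\},
\]
where $W$ is a constant from a bracketing inequality. Now
$d(\delta_1,\delta_2)>1$, and the logarithm is at least $2+N_1+N_2\ge3$.
Hence Theorem \ref{thm:main} implies this statement for every choice of the
parameters, whatever the value of $W$.

\subsection{Random weights in the penalty}

Suppose now that the penalty is $\lambda_n\hat I(\theta)$, where
$\hat I(\theta)=\sum_k\hat\sigma_k|\theta_k|$ and
$\hat\sigma_k^2=P_n\psi_k^2$. Keep all other definitions, and choose
$\kappa>0$ so small that $b'=b-\kappa(1+b)$ exceeds $b/d_b$. Hoeffding's
inequality gives
\[
|\hat\sigma_k/\sigma_k-1|\le|\hat\sigma_k^2/\sigma_k^2-1|\le\kappa,
\qquad k=1,\dots,m,
\]
except with probability at most $2m\exp(-2n\kappa^2/K_m^4)$. On this event,
the counterpart of \eqref{eq:pen} is
\[
\hat I(\ts)-\hat I(\theta)\le2I_1(\theta-\ts)-(1-\kappa)I(\theta-\ts).
\]
Since $(1-\kappa)\lambda_n-\lz=b'\lz$ and $M>\zeta_n^*/b'$, the proof of
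Theorem \ref{thm:main} yields \eqref{eq:main} with $b'\lz$ in place of
$b\lz$. The exceptional probability increases by at most
$2m\exp(-2n\kappa^2/K_m^4)$.

\end{document}
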